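\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=75pt]{geometry}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{main}{Main theorem}
\theoremstyle{remark}
\newtheorem{rem}[theo]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\kk}{\mathfrak{k}}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\dist}{dist}

\title{The generic step of a couple of Hamiltonians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the length of the Poisson brackets needed for a generic couple of
Hamiltonians on a compact symplectic manifold of dimension $2d$ to be bracket
generating at every point. It is the least $r$ such that the free Lie algebra on
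two generators has $4d$ independent brackets of length at most $r$. Thus
$r=\log_2d+\log_2\log_2d+O(1)$, whereas Mandorino's proof of generic
transitivity uses length $4d-1$.

For $k>r$, the $C^k$ couples for which length $r$ is not enough form a
rectifiable set of positive codimension. On every such manifold, length $r-1$
fails for a non-empty open set of couples.
\end{abstract}

\maketitle
\tableofcontents

Throughout, $(N,\omega)$ is a compact connected symplectic manifold without
boundary, of dimension $2d\ge2$.

\section{Introduction}

This paper concerns the iterated Poisson brackets of a generic couple of
Hamiltonians $H=(H_1,H_2)$ on $N$. Following Lobry's work on vector fields
\cite{Lob}, Mandorino \cite{Man} proved that such a couple is transitive. His key
lemma implies that, generically, the differentials of the $4d$ functions
\[
H_1,\quad H_2,\quad \{H_1,H_2\},\quad\dots,\quad \ad_{H_1}^{4d-2}H_2
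\]
span the cotangent space at every regular point of $H_1$. The last of these
brackets has length $4d-1$. We find, for every $d$, exactly how far this length
can be lowered when all brackets are allowed.
\medbreak

Let $L=\bigoplus_{s\ge1}L_s$ be the free Lie algebra on two letters $x,y$, graded
by length. For $a\in L$, let $H_a$ be the function obtained by substituting
$H_1,H_2$ for $x,y$ and the Poisson bracket for the Lie bracket. A couple of class
$C^r$ has \emph{step} (or degree of nonholonomy) at most $r$ at $z\in N$ if
\[
\{d_zH_a: a\in L_{\le r}\}=T_z^*N .
\]
Equivalently, the Lie brackets of length at most $r$ of the two Hamiltonian vector
fields span $T_zN$. Set
\[
D_r=\dim L_{\le r},\qquad r(d)=\min\{r: D_r\ge 4d\}.
\]
Witt's formula gives $D_r\sim2^{r+1}/r$, so that
$r(d)=\log_2d+\log_2\log_2d+O(1)$ as $d\to\infty$. The first values are
\[
\begin{array}{c|cccccccc}
d&1&2&3&4\text{--}5&6\text{--}10&11\text{--}17&18\text{--}31&32\text{--}56\\ \hline
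r(d)&3&4&5&6&7&8&9&10
\end{array}
\]
As in \cite{Man}, we measure exceptional sets with the notion of rectifiable set of
positive codimension in a Banach space \cite[Section 2.3]{BM}. Such sets are in
particular meager. We prove two matching statements.

\begin{main}[Upper bound]\label{main:up}
Let $k>r(d)$ be an integer.
\begin{itemize}
\item[(i)] The couples having step at most $r(d)$ at every point of $N$ form an
open subset of $C^k(N,\R^2)$, whose complement is rectifiable of codimension
$\ge1$.
\item[(ii)] Fix $H_1\in C^\infty(N)$. For every $H_2\in C^k(N)$ outside a
rectifiable set of codimension $\ge1$, the couple $(H_1,H_2)$ has step at most
$r(d)$ at every regular point of $H_1$.
\end{itemize}
\end{main}

\begin{main}[Lower bound]\label{main:low}
Let $r=r(d)-1$. For every non-constant $H_1\in C^\infty(N)$ there exists
$H_2\in C^\infty(N)$ such that every couple $(\tilde H_1,\tilde H_2)$ which is
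$C^r$-close enough to $(H_1,H_2)$ has step greater than $r$ at some regular point
of $\tilde H_1$.
\end{main}

They are proved in Sections \ref{sect:up} and \ref{sect:low} respectively. The
lower bound does not obstruct transitivity. It limits the speed at which nearby
points can be joined. Let $\dist$ be a Riemannian distance, and let $T_H(z,z')$ be
the infimum of the times needed to go from $z$ to $z'$ along
$\dot z=c_1(t)X_{H_1}+c_2(t)X_{H_2}$ with $c_1^2+c_2^2\le1$.

\begin{cor}\label{cor}
Let $\alpha>0$. The smooth couples satisfying $T_H\le C\dist^\alpha$ for some
constant $C=C(H)$ are dense in $C^\infty(N,\R^2)$ if and only if
$\alpha\le1/r(d)$. In that case they contain an open dense set.
\end{cor}

For vector fields which preserve no structure, it is classical that a generic germ
has the growth vector of the free Lie algebra, see Vershik and Gershkovich
\cite{VG}. Mart\'inez-Aguinaga \cite{MA} studies when this can hold at all points.
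Lobry's theorem has been extended to ensembles \cite{AS} and to equivariant systems
\cite{AL}. McLachlan and Ryland \cite{MR} count the brackets of a kinetic and a
potential energy which are independent as functions. For the step of a generic
Hamiltonian couple at its worst point, we know of no earlier improvement on
\cite{Man}.
\medbreak

The number $4d$ has a simple meaning. A couple has step at most $r$ everywhere
exactly when its brackets of length at most $r$ immerse $N$ in $\R^{D_r}$. By
Whitney, a generic map $N\to\R^D$ is an immersion when $D\ge4d$, and there are
stable singularities when $D=4d-1$ \cite{Whi}. Brackets, however, are not generic
functions, and even their differentials at one point cannot be chosen freely. For
instance, the Jacobi identity forces
\[
\omega\big(X_{H_1},X_{\{H_2,\{H_1,H_2\}\}}\big)
=\omega\big(X_{H_2},X_{\{H_1,\{H_1,H_2\}\}}\big).
\]
Moreover, when two brackets have a common critical point, so does the whole
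subalgebra they generate. Our theorems say that these constraints never move
Whitney's threshold, in either direction.

Both proofs rest on the first variation of a bracket, which we compute with Fox's
free differential calculus and the Poincar\'e--Birkhoff--Witt (PBW) Theorem. For
the upper bound we complexify the set of bad jets and cut it by a subspace on which
its equations are linear in a part of the unknowns. This reduces the problem to an
inequality about subalgebras of $L$. For the lower bound we build a stable
singularity by perturbing a couple which depends on few variables.

\section{Notation and preliminaries}

\subsection{Witt's formula}
Put $\ell_s=\dim L_s$ and $y_j=\ad_x^jy$. Witt's formula \cite{Reu} reads
$\sum_{j\mid s}j\ell_j=2^s$. It gives
\[
\begin{array}{c|cccccccc}
s&1&2&3&4&5&6&7&8\\ \hline
\ell_s&2&1&2&3&6&9&18&30\\
D_s&2&3&5&8&14&23&41&71
\end{array}
\]
and $2^s-2^{s/2+1}\le s\ell_s\le2^s$. Hence, for $s\ge9$,
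$\ell_s/\ell_{s-1}\ge2(1-1/s)(1-2^{1-s/2})\ge8/5$. By the table and induction,
\begin{equation}\label{eq:growth}
\ell_s\ge\ell_{s-1}\quad\text{and}\quad D_s\ge\tfrac85D_{s-1}
\qquad\text{for all } s\ge3.
\end{equation}

\subsection{Fox derivatives and the PBW Theorem}\label{sect:fox}
Here the ground field is $\R$ or $\CC$. The enveloping algebra $U$ of $L$ is the
free associative algebra on $x,y$. The Fox derivatives \cite{Fox} of $a\in L$ are
the elements $F_1a,F_2a\in U$ defined by
\[
a=(F_1a)x+(F_2a)y .
\]
They satisfy $F_j[a,b]=aF_jb-bF_ja$.

Let $G=(G_1,G_2)$ be a couple of polynomials on a symplectic vector space. The
vector fields $X_a=\{G_a,\cdot\}$ form a representation of $L$, so $U$ acts on
functions by differential operators. For any couple $h=(h_1,h_2)$, induction on the
length gives
\begin{equation}\label{eq:var}
(G+\varepsilon h)_a=G_a+\varepsilon\,\delta_ah+O(\varepsilon^2),
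\qquad \delta_ah:=(F_1a)h_1+(F_2a)h_2 .
\end{equation}
We say that $P\in U$ \emph{vanishes at $0$} if $(Pf)(0)=0$ for every function $f$.

The set $K=\{a\in L:d_0G_a=0\}$ is a subalgebra, and we put
$K_{\le s}=K\cap L_{\le s}$. Write $\bar a$ for the homogeneous component of highest
degree of $a\neq0$. The elements $\bar a$ with $a\in K\setminus\{0\}$ span a graded
subalgebra $\kk$. To any graded subalgebra $\kk$ we attach the integers $n_0=0$ and
\[
n_s=D_s-\dim\kk_{\le s},\qquad g_s=\dim\kk_s/[\kk,\kk]_s,\qquad
R_s=D_s-\dim[\kk,\kk]_{\le s}=n_s+g_1+\dots+g_s .
\]
Thus $\kk$ has a system of homogeneous generators with $g_s$ elements of degree
$s$. When $\kk$ comes from $G$, these integers depend only on the $s$-jet of $G$,
and $n_s$ is the dimension of $\{X_a(0):a\in L_{\le s}\}$.

The next lemma collects standard consequences of the PBW Theorem, in the form we
need.

\begin{lemma}\label{lemma:pbw}
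\leavevmode
\begin{itemize}
\item[(i)] If $P\in U$ has degree at most $s$ and vanishes at $0$, then its
component of degree $s$ lies in $\kk U$.
\item[(ii)] If $a\in L$ and $F_1a,F_2a\in\kk U$, then $a\in[\kk,\kk]$.
\item[(iii)] The linear map sending $h$ to the element $a\mapsto\delta_ah(0)$ of
$L_{\le r}^*$ has rank at least $R_r$.
\end{itemize}
\end{lemma}

\begin{proof}
Take a homogeneous basis of $\kk$. Complete it to a basis of $L$ by homogeneous
elements $c_1,c_2,\dots$, placed after it and ordered by non-decreasing degree. The
vectors $X_{c_i}(0)$ are independent, since a combination of the $c_i$ lying in $K$
would have its leading term in $\kk$.

(i) Replace each basis element of $\kk$ by an element of $K$ of which it is the
leading term. The ordered monomials of degree at most $s$ in the new basis form a
basis of $U_{\le s}$. Those which begin with an element of $K$ vanish at $0$. The
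others involve only the $c_i$. They define independent functionals at $0$, because
their principal symbols are distinct monomials in the $X_{c_i}(0)$. So $P$ is a
combination of monomials of the first kind, and we take leading terms.

(ii) Let the superscript $+$ denote augmentation ideals. We have $a\in\kk U^+$ and
$U=\bigoplus_MU(\kk)M$, where $M$ runs over the ordered monomials in the $c_i$.
Therefore
\[
a\in\kk U(\kk)^+\oplus\bigoplus_{M\ne1}U(\kk)^+M .
\]
As $a\in L$, this forces $a\in\kk\cap\kk U(\kk)^+$. The image of $a$ in the
symmetric algebra of $\kk/[\kk,\kk]$ is then both linear and of order at least two,
so it is zero.

(iii) If $a\ne0$ and $\delta_ah(0)=0$ for all $h$, then $\bar a\in[\kk,\kk]$ by (i)
and (ii). So the kernel of the transposed map has dimension at most
$\dim[\kk,\kk]_{\le r}$.
\end{proof}

\subsection{Transversality, flow boxes, slices and ranks}
We use four known facts.

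\smallskip\noindent
(A) \emph{Transversality.} Let $B\subset N$ be a coordinate ball, let $k>r$, and
let $W$ be a real algebraic set of codimension at least $2d+1$ in the space of
$r$-jets at $0$ of maps $\R^{2d}\to\R^q$. The maps in $C^k(N,\R^q)$ whose $r$-jet at
some point of $B$ lies in $W$ form a rectifiable set of codimension $\ge1$. Indeed,
evaluation of the jet is a $C^1$ submersion on $C^k(N,\R^q)\times B$, and the
projection along $B$ is Fredholm of index $2d$, so \cite[Propositions 3 and 4]{BM}
apply. Countable unions of such sets are again rectifiable of codimension $\ge1$.

\smallskip\noindent
(B) \emph{Flow boxes.} Near a regular point, a smooth Hamiltonian is one of the
coordinates of a Darboux chart \cite[Theorem 5.2.19]{AM}.

\smallskip\noindent
(C) \emph{Slices.} If $Y$ is an irreducible algebraic subset of a complex vector
space and $\Lambda$ is an affine subspace through $p\in Y$, then $\codim Y$ is at
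least the codimension at $p$ of $Y\cap\Lambda$ in $\Lambda$. This is Krull's height
theorem.

\smallskip\noindent
(D) \emph{Ranks.} If a smooth family of matrices $A_\varepsilon$ has its maximal
rank at $\varepsilon=0$, then $\dot A_0(\ker A_0)\subseteq\operatorname{im}A_0$.
Indeed the kernel varies smoothly near $0$, and one differentiates
$A_\varepsilon\kappa_\varepsilon=0$. Our use of this remark is modelled on Duflo and
Vergne \cite{DV}.

\section{The upper bound}\label{sect:up}

In this section $r=r(d)\ge3$ and $m=2d-2$. We use Darboux coordinates
$(t,\tau,u)\in\CC\times\CC\times\CC^m$, with $\{\tau,\cdot\}=\partial_t$. Let $J$ be
the space of couples of complex polynomials of degree at most $r$ in these
variables, without constant term. Main theorem \ref{main:up} comes from the
following estimate.

\begin{prop}\label{prop:codim}
The algebraic set
\[
Z=\{H\in J:\ \partial_tH_a(0)=0\ \ \forall\,a\in L_{\le r}\}
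\]
has codimension at least $4d$ in $J$.
\end{prop}

The proposition depends in turn on two lemmas. We write $\lambda_+=\max(\lambda,0)$.

\begin{lemma}\label{lemma:strata}
In the space of couples $G$ of polynomials of degree at most $r$ on $\CC^m$ without
constant term, let $S$ be the set where the integers $(n_s,g_s)_{s\le r}$ take
prescribed values, with $n_1\ge1$. Then
\[
\codim S\ge\sum_{s\le r}g_s\,(m-n_{s-1}-n_s)_+ .
\]
\end{lemma}

\begin{lemma}\label{lemma:count}
If $d\ge3$, every graded subalgebra $\kk\subset L$ with $n_1\ge1$ satisfies
\[
\Sigma:=R_r+\sum_{s\le r}g_s\,(m-n_{s-1}-n_s)_+\ \ge\ 2m+4 .
\]
\end{lemma}

\begin{proof}[{\bf Proof of Main theorem \ref{main:up}}]
Let $W$ be the real algebraic set of real $H\in J$ having step greater than $r$ at
$0$. For such an $H$, all the $d_0H_a$ with $a\in L_{\le r}$ vanish on a common
line. The linear symplectic group is transitive on lines, and the real points of $Z$
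have real codimension at least $4d$. Hence
\[
\codim W\ge4d-(2d-1)=2d+1 .
\]
Constant terms do not affect the step, so (i) follows from (A) in Darboux charts.
Openness comes from the compactness of $N$.

For (ii), consider the fibres $W_{H_1}=\{H_2:(H_1,H_2)\in W\}$. If $d_0H_1\ne0$, a
flow-box chart induces a linear automorphism of the jets of $H_2$ which carries
$W_{H_1}$ onto $W_\tau$. All these fibres therefore have the same codimension, which
must be at least $2d+1$. We cover the regular set of the given $H_1$ by countably
many flow boxes and apply (A) to $W_\tau$.
\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{prop:codim}}]
The set $Z$ is invariant under $GL_2(\CC)$ acting on the couple, under the dilations
$H\mapsto\lambda^{-1}H(\lambda\,\cdot)$, and under the Hamiltonian flows of the
functions $\tau\,l(u)$ with $l$ linear, which are linear and preserve $\partial_t$.
These groups are connected, so they preserve each irreducible component $Y$ of $Z$.
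Letting $\lambda\to0$, we see that $Y$ contains the linear part of each of its
points. This linear part has the form
\[
\big(l_1(u)+\alpha_1\tau,\ l_2(u)+\alpha_2\tau\big).
\]

Suppose first that $l_1=l_2=0$ throughout $Y$, as is automatic when $d=1$. Then $Y$
lies in a linear subspace of codimension $4d-2$. If also $\alpha_1=\alpha_2=0$
throughout $Y$, we are done. Otherwise $Y$ has a point where $\alpha_1\neq0$. On the
subspace, the equations for $a=y_1,y_2$ read
\[
\alpha_1^j\,\partial_t^{j+1}H_2(0)+(\text{terms involving only the $j$-jet of }H_2)=0,
\qquad j=1,2 .
\]
Their differentials are independent where $\alpha_1\ne0$. Hence $\codim Y\ge4d$.

In the remaining case, the action of $GL_2(\CC)$ and the closedness of $Y$ give a
point $(l+\alpha\tau,0)\in Y$ with $l=l(u)\ne0$. The flows above change $\alpha$
arbitrarily. Taking $\alpha=0$, or dividing by $\alpha$ and letting
$\alpha\to\infty$, we obtain
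\[
(l,0)\in Y\qquad\text{and}\qquad(\tau,0)\in Y .
\]

Assume $d\ge3$. We apply (C) at $(l,0)$ to the subspace $\Lambda$ of couples of the
form $H=G(u)+t\,h(u)$. On $\Lambda$ the variable $t$ is a mere parameter, so
\eqref{eq:var} gives $\partial_tH_a(0)=\delta_ah(0)$. For fixed $G$ these equations
are linear in $h$ and involve only its $(r-1)$-jet. Their rank is at least $R_r$ by
Lemma \ref{lemma:pbw}(iii). Near $(l,0)$ we have $n_1\ge1$, so $G$ lies in one of
finitely many sets $S$ as in Lemma \ref{lemma:strata}. The part of $Z\cap\Lambda$
above $S$ has codimension at least $\codim S+R_r$. By Lemmas \ref{lemma:strata} and
\ref{lemma:count} this is at least $2m+4=4d$.

Assume finally $d=2$, so that $r=4$. The set $Z$ lies in the hyperplane
$\partial_tH_1(0)=0$. Inside this hyperplane we apply (C) at $(\tau,0)$ to the
affine subspace of couples
\[
H_1=\tau,\qquad H_2=\sum_{j=0}^4\frac{t^j}{j!}f_j(u),\qquad\deg f_j\le4-j .
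\]
We must show that $Z$ has codimension at least $7$ in it. The elements
$y_0,\dots,y_3$ give the four conditions $f_1(0)=\dots=f_4(0)=0$. The elements
$[y_0,y_1]$, $[y_0,y_2]$ and $[y_0,[y_0,y_1]]$ give the vanishing at $0$ of
\[
\{f_0,f_2\},\qquad\{f_0,f_3\}+\{f_1,f_2\},\qquad
\{f_0,\{f_0,f_2\}\}+\{f_1,\{f_0,f_1\}\}.
\]
Where $d_0f_0\ne0$, these three equations can be solved successively for a component
of $d_0f_2$, a component of $d_0f_3$, and a second derivative of $f_2$. The locus
$d_0f_0=0$ has codimension two, and on it the second equation is a third condition.
In both cases the codimension is at least $7$.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lemma:strata}}]
The set $S$ is constructible, being defined by rank conditions. Let $G$ be a point
near which $S$ is a manifold of dimension $\dim S$. For each $s\le r$ with
$m>n_{s-1}+n_s$, choose $g_s$ elements of $K$ of degree $s$ whose leading terms are
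independent modulo $[\kk,\kk]$. Call all these elements $\kappa_i$, call $s_i$ their
degrees, and consider the linear map
\[
\Psi(h)=\big(d_0(\delta_{\kappa_i}h)\big)_i .
\]
It depends only on the $r$-jets of $G$ and $h$ modulo constants. On $S$ the maps
$L_{\le s}\ni a\mapsto d_0G_a$ have constant rank $n_s$. By (D), $\Psi$ sends $T_GS$
into a space of dimension $\sum_in_{s_i}$. It is thus enough to prove
\begin{equation}\label{eq:rank}
\operatorname{rank}\Psi\ge\sum_i(m-n_{s_i-1}).
\end{equation}

For this purpose we may add to $G$ terms of degree greater than $r$, and so assume
that the vectors $X_a(0)$, $a\in L$, fill $\CC^m$. Indeed, as $n_1\ge1$, we have by
symmetry $\xi=X_x(0)\neq0$. Adding to $G_2$ a homogeneous polynomial $Q$ of degree
$j+1$ changes $d_0G_{y_j}$ by the arbitrary covector $d_0(\partial_\xi^jQ)$, and
leaves $d_0G_{y_i}$ unchanged for $i<j$. We do this for $j=r,\dots,r+m-1$, as in
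\cite{Man}.

Let $E_i$ be a complement of $\{X_a(0):a\in L_{\le s_i-1}\}$ in $\CC^m$. If
\eqref{eq:rank} fails, there are vectors $w_i\in E_i$, not all zero, such that
\[
\sum_i\partial_{w_i}(\delta_{\kappa_i}h)(0)=0\qquad\forall\,h .
\]
Discard the indices with $w_i=0$. For the others choose $b_i\in L$, of least
possible degree $\beta_i$, with $X_{b_i}(0)=w_i$. Then $\bar b_i\notin\kk$ and
$\beta_i\ge s_i$. The operators $\sum_ib_iF_j\kappa_i$ vanish at $0$. Keeping only
the indices for which $\beta_i+s_i$ is largest, we get from Lemma
\ref{lemma:pbw}(i)
\begin{equation}\label{eq:relation}
\sum_i\bar b_i\,F_j\bar\kappa_i\in\kk U,\qquad j=1,2 .
\end{equation}
Let $\beta$ be the smallest $\beta_i$ occurring here, and $I$ the set of indices
where it is attained.

We read \eqref{eq:relation} in the enveloping algebra $U'$ of $L/L_{>\beta}$. There
$\bar b_i$ is zero for $i\notin I$, and central for $i\in I$. Use the basis from the
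proof of Lemma \ref{lemma:pbw}, and let $i\in I$. Modulo $\kk$, the element
$\bar b_i$ is a non-zero combination $\sum_q\lambda_{iq}c_q$ of basis elements of
degree $\beta$. Modulo $\kk U$, the element $F_j\bar\kappa_i$ is a combination
$P_{ij}$ of ordered monomials in the $c$'s of degree at most $s_i-1<\beta$. By
centrality,
\[
\sum_q\Big(\sum_{i\in I}\lambda_{iq}P_{ij}\Big)c_q\in\kk U' .
\]
The left side is written in ordered monomials in the $c$'s, and these are
independent modulo $\kk U'$. So $\sum_{i\in I}\lambda_{iq}P_{ij}=0$ for all $q$ and
$j$. By Lemma \ref{lemma:pbw}(ii), $\sum_{i\in I}\lambda_{iq}\bar\kappa_i$ belongs to
$[\kk,\kk]$ for every $q$. This contradicts the choice of the $\kappa_i$.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lemma:count}}]
By definition of $r$ we have $D_{r-1}<2m+4\le D_r$. Thus $r\ge5$, with $m=4$ if
$r=5$, and $m\in\{6,8\}$ if $r=6$. We need three inequalities:
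\begin{align}
D_r-D_{r-2}&\ge m+5 &&(r\ge5),\label{eq:n1}\\
3\ell_r-7&\ge2m+4 &&(r\ge6),\label{eq:n2}\\
m+1&\ge D_2+D_{r-3} &&(r\ge7).\label{eq:n3}
\end{align}
For $r\le7$ they are read from the table, noting that $10\le m\le18$ when $r=7$. For
$r\ge8$ we have $D_r\ge71$ and $D_{r-3}\ge14$, and they follow from these
consequences of \eqref{eq:growth}:
\[
D_r-D_{r-2}\ge\tfrac{39}{64}D_r\ge\tfrac12D_r+3,\qquad
3\ell_r\ge\tfrac98D_r\ge D_r+7,\qquad
D_{r-1}\ge\tfrac{64}{25}D_{r-3}\ge2D_{r-3}+7 .
\]

A Lie monomial of degree at most $r$ in the generators of $\kk$ has at most one
letter of degree greater than $r/2$. By the Jacobi identity it is a combination of
nested brackets in which that letter is innermost. Hence $[\kk,\kk]_{\le r}$ is the
sum of the spaces $[\kappa,\kk_{\le r-s}]$, where $\kappa$ is a generator of degree
$s\le r/2$. Since $[\kappa,\kappa]=0$, such a space has dimension at most
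$D_{r-s}-n_{r-s}-1$. Therefore
\[
\Sigma\ge D_r+\sum_{s\le r/2}g_sB_s,\qquad
B_s:=(m-n_{s-1}-n_s)-(D_{r-s}-n_{r-s}-1)\ge m+1-n_{s-1}-D_{r-s}.
\]
If $r\ge7$ and $3\le s\le r/2$, the monotonicity in \eqref{eq:growth} gives
$D_{s-1}+D_{r-s}\le D_2+D_{r-3}$, so $B_s\ge0$ by \eqref{eq:n3}. If $r=6$, then
$B_3\ge2-n_2$, which is non-negative unless $n_2=3$. In that case $\kk_{\le2}=0$ and
$R_6\ge22>2m+4$. We may thus assume that
\begin{equation}\label{eq:two}
\Sigma\ge D_r+g_1B_1+g_2B_2 .
\end{equation}

\emph{Case $n_1=2$.} Here $g_1=0$, $g_2\le1$ and $B_2\ge m-1-D_{r-2}$. We conclude
by \eqref{eq:two}, \eqref{eq:n1} and $D_r\ge 2m+4$.

In the other cases $n_1=1$, and after a linear change of letters $\kk_1=\CC y$.

\emph{Case $n_1=n_2=1$.} Here $g_1=g_2=1$. Every element of $[\kk,\kk]$ is at least
quadratic in $y$, so $x,y_0,\dots,y_{r-1}$ are independent modulo $[\kk,\kk]$. This
gives
\[
\Sigma\ge(r+1)+(m-1)+(m-2),
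\]
which suffices if $r\ge6$. If $r=5$ one more unit is needed. Either $\kk_3=L_3$, and
then $g_3=n_3=1$ and the term $s=3$ of $\Sigma$ equals $2$. Or $\kk_3$ is a line, and
then $[\kk,\kk]_4=[y,\kk_3]$ has codimension two in $L_4$, so that $R_5\ge7$.

\emph{Case $n_1=1$, $n_2=2$.} Here $g_1=1$ and $g_2=0$. With $\nu=n_{r-1}\ge2$,
inequality \eqref{eq:two} reads $\Sigma\ge\ell_r+m+\nu$. We may therefore assume
\begin{equation}\label{eq:small}
\ell_r+\nu\le m+3,
\end{equation}
which excludes $r=5$. We claim that $\kk$ has at least two generators with degree
between $3$ and $r-1$. If not, $\kk_{\le r-1}$ is spanned by Lie monomials in $y$
and at most one other letter, of degree at least $3$. The non-zero ones have at most
$r-3$ letters, so $D_{r-1}-\nu\le D_{r-3}$. Then
$\ell_r+\nu\ge D_r-D_{r-3}\ge m+5$ by \eqref{eq:n1}, against \eqref{eq:small}. This
proves the claim. Counting $y$ and these two generators, we obtain $R_r\ge\nu+3$ and
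\[
\Sigma\ge(\nu+3)+(m-1)+2(m-2\nu)=3m+2-3\nu\ge3\ell_r-7\ge2m+4,
\]
by \eqref{eq:small} and \eqref{eq:n2}.
\end{proof}

\section{The lower bound}\label{sect:low}

In this section the ground field is $\R$ and $r=r(d)-1$, so that $D_r\le4d-1$. A
count of equations is not enough here, since we need a singularity which no small
perturbation removes. We keep the notation of Section \ref{sect:fox} and rely on two
lemmas.

\begin{lemma}\label{lemma:max}
For every even $e\ge2$ there is a polynomial couple $G$ on $\R^e$ with
$n_s=\min(D_s,e)$ for all $s$.
\end{lemma}

\begin{lemma}\label{lemma:core}
If $d\ge2$, there are an even integer $e$ with $2\le e<2d$ and polynomial couples
$G,h$ on $\R^e$ such that:
\begin{itemize}
\item[(i)] $n_1=2$, $n_r=e$ and $[\kk,\kk]_{\le r}=0$;
\item[(ii)] $\delta_ah(0)=0$ for every $a\in L_{\le r}$;
\item[(iii)] the map $A_h\colon K_{\le r}\to(\R^e)^*$,
$\kappa\mapsto d_0(\delta_\kappa h)$, is onto.
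\end{itemize}
\end{lemma}

\begin{proof}[{\bf Proof of Main theorem \ref{main:low}}]
It suffices to find a smooth couple on $\R^{2d}$ and a regular point $z$ of its
first Hamiltonian with the following property: for every neighborhood $V$ of $z$,
all couples which are $C^r$-close enough to it on $V$ have step greater than $r$
somewhere in $V$. Indeed, by (B), a local symplectomorphism carries the first
Hamiltonian of this model to the given $H_1$, up to a constant. We transport the
second one and extend it to $N$ with a cut-off function.

For $d=1$ we have $r=2$, and we take $(H_1,H_2)=(\tau,t^3+t\tau)$. The map
$(H_{y_1},H_{y_2})=(3t^2+\tau,6t)$ is a local diffeomorphism vanishing at $0$. By
Brouwer's theorem, the corresponding map of any $C^2$-close couple $\tilde H$ has a
zero near $0$. At that point $d\tilde H_1$, $d\tilde H_2$ and $d\tilde H_{y_1}$ all
vanish on the non-zero vector $X_{\tilde H_1}$.

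Let now $d\ge2$. Take $e,G,h$ from Lemma \ref{lemma:core}, put $p=2d-e\geq 2$, and
write $(u,\zeta)$ for the points of the symplectic product $\R^e\times\R^p$. With
polynomial couples $\alpha^i(u)$, $\beta^i(u)$ to be chosen, set
\[
H^\varepsilon=G(u)+\varepsilon f(u,\zeta),\qquad
f=\zeta_1h+\sum_{i=2}^p\zeta_i\alpha^i+\zeta_1\sum_{i=1}^p\zeta_i\beta^i .
\]
For $\xi\in\R^e$ and $\eta=(1,\eta_2,\dots,\eta_p)\in\R^p$, define
$\Phi^\varepsilon(u,\zeta,\xi,\eta)\in L_{\le r}^*$ by
\begin{equation}\label{eq:Phi}
\Phi^\varepsilon(u,\zeta,\xi,\eta)\colon\quad
a\longmapsto\varepsilon^{-1}\,d_{(u,\zeta)}H^\varepsilon_a\,(\varepsilon\xi,\eta).
\end{equation}
At a zero of $\Phi^\varepsilon$, the step of $H^\varepsilon$ at $(u,\zeta)$ is
greater than $r$. By \eqref{eq:var}, $\Phi^\varepsilon$ is polynomial in all the
variables including $\varepsilon$, and
\[
\Phi^0\colon\quad a\longmapsto d_uG_a(\xi)+\partial_\eta(\delta_af)(u,\zeta),
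\]
where $\delta_a$ acts on the variable $u$ only and $\partial_\eta$ acts on $\zeta$.
By (ii), $\Phi^0$ vanishes at the point $o$ where $u,\zeta,\xi,\eta_2,\dots,\eta_p$
are all zero.

The partial derivatives of $\Phi^0$ at $o$ with respect to $\xi_j$ and $u_j$ are the
$2e$ linear forms
\[
a\mapsto\partial_{u_j}G_a(0),\qquad a\mapsto\partial_{u_j}(\delta_ah)(0).
\]
The first $e$ of them are independent by (i) and vanish on $K_{\le r}$. The last $e$
are independent on $K_{\le r}$ by (iii). So all $2e$ are independent. The
derivatives with respect to $\eta_i$ and $\zeta_i$ are, up to a factor $2$ for
$\zeta_1$, the $2p-1$ forms
\[
a\mapsto\delta_a\alpha^i(0),\qquad a\mapsto\delta_a\beta^i(0).
\]
These can be prescribed arbitrarily, by Lemma \ref{lemma:pbw}(iii) and
$[\kk,\kk]_{\le r}=0$. Since
\[
2e+2p-1=4d-1\ge D_r,
\]
we can choose the $\alpha^i$ and $\beta^i$ so that $\Phi^0$ is a submersion at $o$.

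Fix a small $\varepsilon\ne0$. By the implicit function theorem, $\Phi^\varepsilon$
has a zero near $o$ at which it is a submersion. Let $z=(u,\zeta)$ be the
corresponding point. It is regular for $H_1^\varepsilon$, because $n_1=2$. Through
this zero there are arbitrarily small discs of dimension $D_r$ which
$\Phi^\varepsilon$ maps diffeomorphically onto neighborhoods of $0$. If
$H^\varepsilon$ is replaced in \eqref{eq:Phi} by a $C^r$-close couple, the resulting
map is continuous and uniformly close to $\Phi^\varepsilon$ on such a disc. By
Brouwer's theorem it still has a zero there.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lemma:max}}]
Fix $\sigma$ with $D_\sigma>e$. Among the couples of degree at most $\sigma$, choose
$G$ at which $n_1,\dots,n_\sigma$ are all maximal. This is possible because each
condition defines a non-empty Zariski open set. Let $s\le\sigma$ be the least degree
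of a non-zero element $\kappa\in K$. We have to show that $n_s=e$.

If not, some vector $w\ne0$ is annihilated by all the $d_0G_a$ with
$a\in L_{\le s}$. By (D), $\partial_w(\delta_\kappa h)(0)=0$ for every $h$ of degree
at most $\sigma$, hence for every $h$. Now one of the $F_j\kappa$ is non-zero. It is
a combination of ordered monomials in a basis of $L_{\le s-1}$, whose vector fields
are independent at $0$. Its longest monomials therefore give it a non-zero principal
symbol at $0$. The same is then true of $\partial_w\circ F_j\kappa$, a
contradiction.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lemma:core}}]
We have $r\ge3$. For $r=3,4$ let $e=2$. For $r\ge5$ let $e$ be the least even
integer with $e\ge D_{\lfloor r/2\rfloor}$. In all cases
\[
e\le D_{r-1}\qquad\text{and}\qquad e\le\ell_r .
\]
For $r\ge5$ this holds because $e\le D_{r-3}+1$, while
$\ell_r\ge\frac35D_{r-1}\ge\frac32D_{r-3}$ by \eqref{eq:growth}. Adding the two
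inequalities gives $2e\le D_r<4d$.

Take $G$ from Lemma \ref{lemma:max}. There is a degree below which $\kk$ is zero and
above which it coincides with $L$. So $\kk$ is an ideal, and $\kk_r=L_r$ because
$e\le D_{r-1}$. If $r\le4$, then $\kk=L_{\ge2}$, and $[\kk,\kk]$ begins in degree
$5$ since $\ell_2=1$. If $r\ge5$, then $\kk$ begins in a degree greater than $r/2$.
This proves (i).

In the vector space of polynomial couples satisfying (ii), choose $h$ for which
$A_h$ has maximal rank, and suppose that $A_h$ is not onto. Its image then
annihilates a vector $w\neq0$. Its kernel has codimension less than $e\le\ell_r$ in
$K_{\le r}$, whereas $K_{\le r-1}$ has codimension $\ell_r$. So the kernel contains
an element $\kappa$ of degree exactly $r$. By (D), the functional
$h'\mapsto\partial_w(\delta_\kappa h')(0)$ vanishes on every $h'$ satisfying (ii).
It is therefore equal to $h'\mapsto\delta_ah'(0)$ for some $a\in L_{\le r}$.

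Choose $b\in L$ of least degree with $X_b(0)=w$, so that $\bar b\notin\kk$. The
operators $bF_j\kappa-F_ja$ vanish at $0$, and $F_ja$ has degree less than $r$.
Lemma \ref{lemma:pbw}(i) gives $\bar b\,F_j\bar\kappa\in\kk U$ for $j=1,2$. As $\kk$
is an ideal, $U/\kk U$ is the enveloping algebra of $L/\kk$, which has no zero
divisors. Hence $F_j\bar\kappa\in\kk U$, and $\bar\kappa\in[\kk,\kk]$ by Lemma
\ref{lemma:pbw}(ii). This contradicts (i).
\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{cor}}]
If a smooth couple has step at most $s$ everywhere, then $T_H\le C\dist^{1/s}$
\cite{NSW}. If its step is exactly $s$ at some point, the ball-box theorem
\cite{Bel} shows that no larger exponent holds at that point. The set in Main
theorem \ref{main:up}(i) is open and dense in $C^k$ for all large $k$, so its smooth
elements are open and dense in $C^\infty$. This settles the case
$\alpha\le1/r(d)$. Intersecting with the neighborhood given by Main theorem
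\ref{main:low}, we get a non-empty open set of smooth couples whose step is exactly
$r(d)$ at some point. This settles the case $\alpha>1/r(d)$.
\end{proof}

\begin{rem}
On some manifolds, giving up genericity lowers the step by at most one. Let
$N=\CC P^d$, with $d\ge2$ a power of $2$. The inverse of its total Stiefel--Whitney
class is $(1+c)^{d-1}$, where $c$ generates $H^2(N;\mathbb Z/2)$. An immersion of
$N$ in $\R^D$ therefore requires $D\ge4d-2$. So any couple having step at most $s$
everywhere satisfies $D_s\ge4d-2$, whence $D_{s+1}\ge4d$ and $s\ge r(d)-1$.
\end{rem}

\end{document}
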